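# A Short Proof for the Sample Complexity of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Simulated annealing* is a randomized local search method whose behavior is controlled by a non-increasing sequence of temperatures, *the cooling schedule*. Blum, Dan, and Seddighin studied the following question: *how many sample instances are needed to learn an almost optimal cooling schedule of length $m$?* Their main theorem is an upper bound of $\tilde O(\sqrt m)$, proved by a long induction over the steps of the search.

We give a short proof of this theorem that uses no such induction. We write every cooling schedule as a distribution over sequences of acceptance thresholds, and then apply Hoeffding's lemma, Markov's inequality, and Jensen's inequality once each. The proof in fact gives the stronger bound $\tilde O(m^{1/3})$, which matches the lower bound of Blum, Dan, and Seddighin up to logarithmic factors.

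## 1 Introduction

Simulated annealing (SA) [9] looks for a good solution by making random local moves. It always takes a move that improves the solution. It takes a harmful move with a probability that depends on the harm and on the current temperature. The best choice of temperatures varies from one application to another, so it is natural to learn them from typical instances.

Blum, Dan, and Seddighin [3] formalized this task in the model of data-driven algorithm design of Gupta and Roughgarden [6]. With no assumption on the structure of the instances, they showed that $\tilde O(\sqrt m)$ samples are sufficient to learn a schedule of length $m$, and that $\tilde\Omega(m^{1/3})$ are necessary. Balcan et al. [2] later asked whether their own general techniques could help to match the lower bound. We know of no other proof of the upper bound of [3], and of no earlier improvement. This paper gives a simpler proof, which also closes the gap.

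The ingredients of the proof are known. SA can be viewed as threshold accepting [5] with random thresholds, a view that is standard in the study of generalized hill climbing (see [7]). Our change of measure is the usual PAC-Bayes argument of McAllester [11] and Catoni [4] (see [1] for an exposition). London [10] applied that argument to the internal randomness of an algorithm, and Sucker and Ochs [12] applied it to learning optimization algorithms. Balancing the size of a net against its Kullback–Leibler radius is familiar from the work of Yang and Barron [13]. Rounding to a geometric grid and counting the monotone schedules on it come from [3]. Our contribution is to combine these ideas so that the walk on the search graph hardly needs to be analyzed.

### 1.1 The Learning Problem

We work in the model of [3]. An instance $\mathsf I$ consists of a search graph, a distribution for the starting node, a set of acceptable nodes, and an integer energy between $0$ and $\mathsf e_{\max}$ for every node. The graph may be directed and arbitrarily large. We assume $m\ge 2$ and $\mathsf e_{\max}\ge1$.

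A *cooling schedule* is a sequence $\mathcal E=\langle t_1,\dots,t_m\rangle$ with $t_1\ge\dots\ge t_m\ge0$. At step $i$, SA proposes a random outgoing edge of the current node, and stays put if there is none. Let $\Delta$ be the energy that would be lost by following this edge. If $\Delta\le0$, the move is accepted. Otherwise the move is *downhill*, and

$$\Pr[\text{the move is accepted}]=e^{-\Delta/t_i},$$

which we read as $0$ when $t_i=0$. (In some places [3] uses this expression for the probability of rejection. Our proof covers that convention too, by exchanging the two outcomes for downhill moves.)

Let $\mathsf{score}(\mathsf I,\mathcal E)$ be the probability that SA finds an acceptable node. The learner receives independent samples $\mathsf I_1,\dots,\mathsf I_n$ from an unknown distribution $\mathcal D$. We write

$$\mathsf{score}_{\mathcal D}(\mathcal E)=\mathbb E_{\mathsf I\sim\mathcal D}\,\mathsf{score}(\mathsf I,\mathcal E),\qquad \mathsf{score}_{\mathcal S}(\mathcal E)=\frac1n\sum_{j=1}^n\mathsf{score}(\mathsf I_j,\mathcal E).$$

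A schedule is *$\varepsilon$-approximately optimal* if its $\mathsf{score}_{\mathcal D}$ is within $\varepsilon$ of the supremum over all cooling schedules of length $m$. The *sample complexity* is the number of samples needed to output such a schedule with probability at least $1-\delta$, for every $\mathcal D$. In [3], $\delta=m^{-10}$. The notation $\tilde O$ hides factors polylogarithmic in $m$ and $\mathsf e_{\max}$. Running time is not part of this measure, and we do not study it here.

### 1.2 Our Results and Techniques

The main theorem of [3] (Theorem 4.2 there) bounds the sample complexity by $O_\varepsilon(\sqrt m\,(\log m+\log\mathsf e_{\max}))$. Its proof shows that changing the temperatures by factors of $1+\tilde O(m^{-1/2})$ barely lowers the score. This takes a backward induction with a potential function, five auxiliary inequalities, and an analysis of three cases. We bypass that statement and proceed in three steps.

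**Step 1: From real temperatures to a finite set.** A crude rounding shows that the learner may restrict itself to finitely many temperatures in a bounded range (Section 2). The learner outputs the schedule on these temperatures that does best on the sample.

**Step 2: From temperatures to thresholds.** Accepting a move with probability $e^{-\Delta/t}$ is the same as accepting it when $\Delta\le Y$, where $Y$ is exponential with mean $t$. A schedule therefore affects the search only through the law of $m$ independent thresholds. This law is explicit, and it is the same for all instances.

**Step 3: From a coarse grid to all schedules.** Round the temperatures to a geometric grid of ratio $e^\eta$. By monotonicity, there are only $e^{\tilde O(1/\eta)}$ rounded schedules. The Kullback–Leibler divergence between the threshold laws before and after rounding is at most $m\eta^2/2$. By Jensen's inequality, the number of samples needed is governed by the sum $\tilde O(1/\eta)+m\eta^2/2$ (Section 3). The choice $\eta\approx m^{-1/2}$ gives the rate of [3], and the choice $\eta\approx m^{-1/3}$ improves it.

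**Theorem 3.2** [restated informally]. *An $\varepsilon$-approximately optimal cooling schedule of length $m$ can be learned from $\tilde O_\varepsilon(m^{1/3})$ samples.*

| Sample complexity for fixed $\varepsilon$ | Bound |
|---|---|
| Upper bound [3, Theorem 4.2] | $O\big(\sqrt m\,\log(m\,\mathsf e_{\max})\big)$ |
| Upper bound (Theorem 3.2) | $O\big(m^{1/3}(\log m\cdot\log(m\,\mathsf e_{\max}))^{2/3}\big)$ |
| Lower bound for $\varepsilon<1/2$ [3, Theorem 3.3] | $\tilde\Omega(m^{1/3})$ |

*Table 1: Bounds on the sample complexity. The lower bound is quoted only for comparison.*

A barrier of $\tilde\Omega(\sqrt m)$ for the discretization approach is also given in [3]. The construction behind it shows that a grid needs this many temperatures in order to preserve scores. Our coarse grid is not subject to this barrier, since it appears only in the analysis and does not have to preserve scores.

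## 2 Discretization

This section is a variant of the warm-up coupling argument in [3, Section 2]. Fix $\varepsilon\in(0,1)$ and let

$$k=\lceil 3m/\varepsilon\rceil,\qquad T=\Big\{\frac1k,\frac2k,\frac3k,\dots,k\,\mathsf e_{\max}\Big\}.$$

Let $\mathcal F$ be the set of cooling schedules with all temperatures in $T$. Only the two endpoints of $T$ will affect the sample complexity.

**Lemma 2.1.** *For every cooling schedule $\mathcal E$ there is an $\mathcal E'\in\mathcal F$ such that $|\mathsf{score}(\mathsf I,\mathcal E)-\mathsf{score}(\mathsf I,\mathcal E')|\le\varepsilon/3$ for every instance $\mathsf I$.*

**Proof.** Cap each temperature at $k\,\mathsf e_{\max}$ and then round it up to $T$. The sequence remains non-increasing.

Consider a downhill move, so that $1\le\Delta\le\mathsf e_{\max}$. If the temperature was capped, then both the old and the new acceptance probability lie in $[e^{-1/k},1]\subseteq[1-1/k,1]$. Otherwise the temperature moved by at most $1/k$. The map $t\mapsto e^{-\Delta/t}$ is $1$-Lipschitz, since its derivative is $x^2e^{-x}/\Delta\le 4/e^2$, where $x=\Delta/t$. Thus every acceptance probability changes by at most $1/k$.

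Run the two schedules with the same randomness. The probability that the two walks ever separate is at most $m/k\le\varepsilon/3$. $\square$

## 3 Improved Upper Bound

We show that the sample estimates the scores of all schedules in a bounded temperature range simultaneously. Besides the inequalities of Markov and Jensen, we use only Hoeffding's lemma [8]: *if a random variable $X$ takes values in $[0,1]$, then $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2/8}$ for every real $s$.*

For a schedule $\mathcal E=\langle t_1,\dots,t_m\rangle$ with positive temperatures, let

$$p_{\mathcal E}(y)=\prod_{i=1}^m\frac1{t_i}e^{-y_i/t_i},\qquad y\in[0,\infty)^m,$$

be the joint density of independent exponential variables with means $t_1,\dots,t_m$. For a fixed vector $y$, consider the search that proposes moves as SA does, but accepts the move at step $i$ exactly when $\Delta\le y_i$. Let $g(\mathsf I,y)\in[0,1]$ be its success probability on $\mathsf I$. The function $g$ does not depend on any schedule.

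**Observation 3.1.** $\mathsf{score}(\mathsf I,\mathcal E)=\mathbb E_{Y\sim p_{\mathcal E}}\,g(\mathsf I,Y)$.

**Proof.** Run the threshold search with $Y\sim p_{\mathcal E}$. The threshold $Y_i$ is independent of the earlier steps and of the move proposed at step $i$. Given these, the move is accepted with probability $\Pr[Y_i\ge\Delta]=\min\{1,e^{-\Delta/t_i}\}$, exactly as in SA. $\square$

**Observation 3.2.** *If $\mathcal E'=\langle t'_1,\dots,t'_m\rangle$ satisfies $t_i\le t_i'\le e^\eta t_i$ for all $i$, then*

$$\mathbb E_{Y\sim p_{\mathcal E}}\ln\frac{p_{\mathcal E}(Y)}{p_{\mathcal E'}(Y)}\le\frac{m\eta^2}2.$$

**Proof.** Let $x_i=\ln(t_i'/t_i)\in[0,\eta]$. Since $\mathbb E\,Y_i=t_i$, the left side equals

$$\sum_{i=1}^m\mathbb E\Big[x_i-\frac{Y_i}{t_i}+\frac{Y_i}{t_i'}\Big]=\sum_{i=1}^m\big(x_i-1+e^{-x_i}\big).$$

Now use $e^{-x}\le1-x+x^2/2$ for $x\ge0$. $\square$

The next lemma is the core of the argument.

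**Lemma 3.1.** *Let $0<a<b$ and $\delta\in(0,1)$, and put*

$$L=\ln\frac ba,\qquad C=\frac32\,m^{1/3}\big(L\ln(m+1)\big)^{2/3}+\ln\frac2\delta.$$

*With probability at least $1-\delta$ over the sample, every cooling schedule $\mathcal E$ with temperatures in $[a,b]$ satisfies*

$$|\mathsf{score}_{\mathcal S}(\mathcal E)-\mathsf{score}_{\mathcal D}(\mathcal E)|\le\sqrt{\frac C{2n}}.$$

**Proof.** Set $\eta=(L\ln(m+1)/m)^{1/3}$, so that $C=\frac32m\eta^2+\ln(2/\delta)$, and set $\lambda=\sqrt{8nC}$.

Let $\mathcal G$ be the set of cooling schedules whose temperatures all have the form $be^{-r\eta}$ for integers $0\le r\le L/\eta$. Such a schedule is non-increasing, so it is determined by the number of times it uses each $r\ge1$. Hence

$$|\mathcal G|\le(m+1)^{L/\eta}=e^{m\eta^2}.$$

Define the sampling error at a threshold vector $y$, and a single random variable that aggregates it, by

$$h(y)=\frac1n\sum_{j=1}^n g(\mathsf I_j,y)-\mathbb E_{\mathsf I\sim\mathcal D}\,g(\mathsf I,y),\qquad Z=\sum_{\mathcal E'\in\mathcal G}\mathbb E_{Y\sim p_{\mathcal E'}}\,e^{\lambda|h(Y)|}.$$

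For each fixed $y$, Hoeffding's lemma and the independence of the samples give $\mathbb E\,e^{\pm\lambda h(y)}\le e^{\lambda^2/(8n)}=e^C$. Adding the two signs and exchanging the order of expectation, we get $\mathbb E\,Z\le2|\mathcal G|e^C$. By Markov's inequality, with probability at least $1-\delta$,

$$\ln Z\le C+m\eta^2+\ln\frac2\delta.\tag{1}$$

Fix a sample that satisfies (1), and let $\mathcal E$ be any cooling schedule with temperatures in $[a,b]$. Round each $t_i$ up to $t_i'=be^{-r_i\eta}$, where $r_i=\lfloor\ln(b/t_i)/\eta\rfloor$. This gives a schedule $\mathcal E'\in\mathcal G$ with $t_i\le t_i'\le e^\eta t_i$. Keep only the term of $Z$ that belongs to $\mathcal E'$, and apply Jensen's inequality and Observation 3.2:

$$\ln Z\ \ge\ \ln\mathbb E_{Y\sim p_{\mathcal E}}\Big[e^{\lambda|h(Y)|}\,\frac{p_{\mathcal E'}(Y)}{p_{\mathcal E}(Y)}\Big]\ \ge\ \lambda\,\mathbb E_{Y\sim p_{\mathcal E}}|h(Y)|-\frac{m\eta^2}2.\tag{2}$$

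Together, (1) and (2) give $\lambda\,\mathbb E_{Y\sim p_{\mathcal E}}|h(Y)|\le2C$. Finally, by Observation 3.1,

$$|\mathsf{score}_{\mathcal S}(\mathcal E)-\mathsf{score}_{\mathcal D}(\mathcal E)|=\big|\mathbb E_{Y\sim p_{\mathcal E}}\,h(Y)\big|\le\frac{2C}\lambda=\sqrt{\frac C{2n}}.\qquad\square$$

The theorem follows by combining the two lemmas.

**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,1)$. With*

$$n=O\left(\frac1{\varepsilon^2}\left(m^{1/3}\Big(\log m\cdot\log\frac{m\,\mathsf e_{\max}}\varepsilon\Big)^{2/3}+\log\frac1\delta\right)\right)$$

*samples, a schedule $\widehat{\mathcal E}$ that maximizes $\mathsf{score}_{\mathcal S}$ over $\mathcal F$ is $\varepsilon$-approximately optimal with probability at least $1-\delta$. In particular, for $\delta=m^{-10}$ the sample complexity is $O_\varepsilon(\sqrt m\,(\log m+\log\mathsf e_{\max}))$.*

**Proof.** Apply Lemma 3.1 with $a=1/k$, $b=k\,\mathsf e_{\max}$, and $n=\lceil 9C/(2\varepsilon^2)\rceil$. Since $L=\ln(k^2\mathsf e_{\max})=O(\log(m\,\mathsf e_{\max}/\varepsilon))$, this $n$ has the stated order. With probability at least $1-\delta$, the functions $\mathsf{score}_{\mathcal S}$ and $\mathsf{score}_{\mathcal D}$ differ by at most $\varepsilon/3$ on all of $\mathcal F$.

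On this event, take any cooling schedule $\mathcal E$, and let $\mathcal E'\in\mathcal F$ be the schedule given by Lemma 2.1. Then

$$\mathsf{score}_{\mathcal D}(\widehat{\mathcal E})\ \ge\ \mathsf{score}_{\mathcal S}(\widehat{\mathcal E})-\frac\varepsilon3\ \ge\ \mathsf{score}_{\mathcal S}(\mathcal E')-\frac\varepsilon3\ \ge\ \mathsf{score}_{\mathcal D}(\mathcal E')-\frac{2\varepsilon}3\ \ge\ \mathsf{score}_{\mathcal D}(\mathcal E)-\varepsilon.$$

The last assertion, which is the main theorem of [3], follows from $m^{1/3}(\log m)^{2/3}=O(\sqrt m)$ and $L^{2/3}\le L=O_\varepsilon(\log m+\log\mathsf e_{\max})$. $\square$
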